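# How Slow Can the Attitude Loop Be? Local Stability Limits for a Quadrotor and a Ground Vehicle Manipulating an Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an Unmanned Aerial Vehicle (UAV) and an Unmanned Ground Vehicle (UGV) that manipulate an object in a vertical plane under the proportional-derivative (PD) cascade of Nguyen, Catoire and Garone. Their local stability theorem assumes large attitude gains. We determine exactly when this assumption can be removed by freely retuning the other gains. With the nominal thrust law, and a tuning that may depend on the pose, it can be removed if and only if an inertial coupling ratio $\mu$ is at least $3/4$ or the maximum thrust is at least $\pi/2$ times the apparent weight. In all other cases we give an explicit bound on the attitude gains below which the upright pose is unstable for every tuning. We also compute the exact asymptotics of the stability limit as $\mu\uparrow3/4$. The feedforward thrust law of the same authors has no such limit: for any masses, thrust limit and positive attitude gains, one tuning makes every strictly attainable pose locally exponentially stable. The constructions use large gains, and no estimate of the basin of attraction is claimed.

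## 1 Introduction

Multirotors that interact with their environment are commonly controlled by a cascade, in which an outer loop requests a force and an inner loop turns the thrust towards it. Stability is usually proved by making the inner loop fast. Small gain proofs of this kind are given in [3] for a tethered UAV, and in [1,2] for a UAV and a UGV holding an object. Designs based on model inversion or on derivatives of the desired attitude [4–6] take another route, but give up the plain PD structure.

Oscillations caused by soft attitude gains have been observed in simulation [7]. However, a small gain condition is only sufficient, and it does not say whether another outer tuning would tolerate a slow attitude loop. To our knowledge, this question has not been answered for the coupled model of Nguyen, Catoire and Garone [1].

In this paper, we answer it for local stability of that frictionless planar model. The attitude gains are given, and all other gains are free positive numbers. For the nominal thrust law, the answer depends on the coupling ratio $\mu\in(0,1)$, which the preliminary model [2] neglects. If $\mu<3/4$, stability of the upright pose requires

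$$
b+\frac{a^2}{3-4\mu}>w .
$$

Here $a$ and $b$ are the derivative and proportional attitude gains divided by the UAV inertia, and $w$ measures the weight that the idle thrust leaves unsupported. If $\mu\ge3/4$, the UGV gains and the outer loop can be tuned to compensate for any positive attitude gains. For $\mu\le1/3$, we show that no passive linear UGV controller, of any order, removes the need for a lower bound.

The feedforward thrust law is shown in [1] to inherit the small gain result of the nominal law. We prove that, with suitable outer gains, it needs no lower bound on the attitude gains at all, even for a UAV too weak to lift the object.

Our lower bound is analogous to the critical delay of a PD-balanced pendulum [8]. The matching construction starts from a polynomial with multiple imaginary roots, a pattern familiar from root optimization [9]. Using a sign-preserving nonlinearity to overcome a linear limitation is also the idea behind hybrid integrator-gain systems [10].

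Sections 2 and 3 recall the model and the control scheme. Sections 4 and 5 treat the two thrust laws, and Section 6 gives numerical examples. The longer proofs are in the appendices.

## 2 Problem Statement

Let $x$ be the UGV position, $\alpha$ the inclination of the object, $\beta$ the UAV attitude, and $\theta\triangleq\beta-\alpha$. The model of [1] is

$$
\begin{aligned}
M_t\ddot x-m(\ddot\alpha\sin\alpha+\dot\alpha^2\cos\alpha)&=u_{ff},\\
J\ddot\alpha-m\ddot x\sin\alpha+mg\cos\alpha&=u_n\sin\theta,\\
\mathcal I_a\ddot\beta&=u_2 .
\end{aligned}\tag{1}
$$

Here $M_t$ is the total mass and $\mathcal I_a$ is the UAV inertia. The constants $m\triangleq M_aL$ and $J\triangleq\mathcal I_0L$ are the first and second moments of mass of the object and the UAV about the lower joint, where $L$ is the object length and $M_a$ is the apparent mass.

The thrust $u_1=u_n/L$, the torque $u_2$ and the UGV force $u_3=u_{ff}-u_1\cos\beta$ are subject to

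$$
0\le u_1\le T_{max},\qquad |u_2|\le\tau_{max},\qquad |u_3|\le F_{max},
$$

with positive bounds and $F_{max}>T_{max}$. Define

$$
T\triangleq T_{max}L,\qquad \lambda\triangleq\sqrt{mg/J},\qquad \mu\triangleq\frac{m^2}{JM_t},\qquad \Delta\triangleq1-\mu .
$$

Since the inertia matrix is positive definite, $0<\mu<1$. For an object of negligible mass and inertia, $\mu$ is the UAV's share of the total mass. In that case, $\mu\ge3/4$ means that the UAV is at least three times as heavy as the UGV.

A pose $(x_d,\alpha_d)$ is *strictly attainable* if

$$
\alpha_d\in\mathcal A\triangleq\{\alpha\in(0,\pi):mg|\cos\alpha|<T\}.
$$

The *upright* pose $\alpha_d=\pi/2$ is always strictly attainable.

## 3 Control Scheme

Let $\sigma_{\pi/2}$ and $\sigma_{0,T}$ denote saturation to $[-\pi/2,\pi/2]$ and $[0,T]$. The controller of [1], with the sign convention of its stability analysis, is

$$
\begin{aligned}
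u_{ff}&=k_{p,x}(x_d-x)-k_{v,x}\dot x,\\
f_t&=k_{p,\alpha}(\alpha_d-\alpha)-k_{v,\alpha}\dot\alpha+mg\cos\alpha,\\
\theta_d&=\sigma_{\pi/2}(\gamma\arctan(\epsilon f_t)),\qquad \gamma=\frac{\pi}{2\arctan(\epsilon T)},\\
u_2&=k_{p,\beta}(\alpha+\theta_d-\beta)-k_{v,\beta}\dot\beta .
\end{aligned}\tag{2}
$$

The thrust is given either by the *nominal law*

$$
u_n=f_t/\sin\theta_d, \tag{3}
$$

extended by continuity to $f_t=0$, or by the *feedforward law*

$$
u_n=\sigma_{0,T}(f_t/\sin\theta). \tag{4}
$$

When $\sin\theta=0$, any value in $[0,T]$ may be used in (4).

We call $(k_{p,x},k_{v,x},k_{p,\alpha},k_{v,\alpha},\epsilon)\in\mathbb R_{>0}^5$ the *outer tuning*. The Lyapunov proof in [1] also assumes $k_{p,x}>k_{p,\alpha}$ and $k_{v,x}>k_{v,\alpha}$. We do not impose this ordering. The normalized gains are

$$
a\triangleq\frac{k_{v,\beta}}{\mathcal I_a},\quad b\triangleq\frac{k_{p,\beta}}{\mathcal I_a},\quad
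c\triangleq\frac{k_{v,x}}{M_t},\quad \kappa\triangleq\frac{k_{p,x}}{M_t},\quad
d\triangleq\frac{k_{v,\alpha}}{J},\quad p\triangleq\frac{k_{p,\alpha}}{J}.
$$

**Lemma 1.** *Let $S(f)\triangleq\sin\theta_d(f)$. For $0<|f|<T$,*

$$
0<f/S(f)<T,\qquad fS'(f)/S(f)<1 .
$$

*As $\epsilon$ ranges over $\mathbb R_{>0}$, the idle value $u_0\triangleq1/S'(0)$ ranges over $(0,2T/\pi)$.*

*Proof.* The function $S$ is odd, strictly concave on $[0,T]$, and satisfies $S(T)=1$. This gives the inequalities. The last claim follows from $u_0=2\arctan(\epsilon T)/(\pi\epsilon)$. ∎

Hence both laws respect the actuator bounds near any strictly attainable equilibrium. We write

$$
w\triangleq\frac{mg-u_0}{J},\qquad w_0\triangleq\inf_{\epsilon>0}w=\frac{mg-2T/\pi}{J}.
$$

## 4 Stability Properties of the Nominal Law

We first compute the characteristic polynomial. We then give necessary conditions and sufficient conditions at the upright pose, and show that the other poses impose no restriction. Combining these results yields the classification.

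Let $\hat x,\psi,\hat\beta,\hat f$ be the deviations of $x,\alpha,\beta,f_t$ from equilibrium, and define

$$
B(s)\triangleq s^2+cs+\kappa,\qquad N(s)\triangleq s^2+as+b .
$$

With $\bar f=mg\cos\alpha_d$, let $n\triangleq\bar f\cot\theta_d(\bar f)$ and $\chi\triangleq\bar fS'(\bar f)/S(\bar f)$. At the upright pose, these take the limiting values $n=u_0$ and $\chi=1$. The closed loop is smooth near the equilibrium. Linearizing it and eliminating $\hat\beta$ gives

$$
\begin{aligned}
B\hat x&=(m/M_t)\sin\alpha_d\,s^2\psi,\\
Js^2\psi-m\sin\alpha_d\,(s^2\hat x+g\psi)&=\hat f-\frac{s^2+as}{N}(n\psi+\chi\hat f),\\
\hat f&=-\big(J(ds+p)+mg\sin\alpha_d\big)\psi .
\end{aligned}
$$

The characteristic polynomial is therefore

$$
s^2(B-\mu s^2\sin^2\alpha_d)N+B\Big[(ds+p)\big(b+(1-\chi)(s^2+as)\big)-w_\alpha(s^2+as)\Big], \tag{5}
$$

where $w_\alpha\triangleq\chi\lambda^2\sin\alpha_d-n/J$. At the upright pose it becomes

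$$
P=GB-\mu s^4N,\qquad G\triangleq s^4+as^3-vs^2+Ds+K, \tag{6}
$$

with $v\triangleq w-b$, $D\triangleq bd-aw$ and $K\triangleq bp$. Setting $A\triangleq c+\Delta a$, we have

$$
\begin{aligned}
P={}&\Delta s^6+As^5+(\kappa+ac-v-\mu b)s^4+(a\kappa-vc+D)s^3\\
&+(cD+K-v\kappa)s^2+(\kappa D+cK)s+\kappa K .
\end{aligned}\tag{7}
$$

Let $w^\star(a,b,\mu)$ be the supremum of the values of $w$ for which $P$ is Hurwitz for some $c,\kappa,d,p>0$.

Without coupling, $P=GB$, and the coefficient of $s^2$ in $G$ gives the elementary requirement $w<b$. With coupling, the UGV gains and the outer loop gains enter $P$ bilinearly, and the signs of the coefficients no longer bound $w$. The next lemma gives a bound that holds for all four gains.

**Lemma 2.** *Let $\mu<3/4$ and $a,b,c,\kappa,d,p>0$. If $P$ has no root with positive real part, then*

$$
w<b+\frac{a^2}{3-4\mu}. \tag{8}
$$

*Moreover, for fixed $a$ and $b$, $\limsup_{\mu\uparrow3/4}(3-4\mu)w^\star\le a^2/5$.*

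*Proof.* The proof combines inequalities that follow from the interlacing of the even and odd parts of $P$. See Appendix A. ∎

**Lemma 3.** *Let $a,b>0$. If $w<b$ or $\mu\ge3/4$, then $P$ is Hurwitz for some $c,\kappa,d,p>0$. Moreover, for fixed $a$ and $b$, $\liminf_{\mu\uparrow3/4}(3-4\mu)w^\star\ge a^2/5$.*

*Proof.* For $\mu=3/4$ and $a=b=v=K=0$, the values $(c,\kappa,D)=(1,4,16)$ give

$$
P=\tfrac14\,s(s+4)(s^2+8)^2 .
$$

After a rescaling of time, the gains for $\mu$ near $3/4$ are obtained by perturbing this polynomial. See Appendix B, which also treats the other cases. ∎

**Lemma 4.** *Let $\alpha_d\in\mathcal A\setminus\{\pi/2\}$ and $a,b,c,\kappa,\epsilon>0$. Then (5) is Hurwitz for all sufficiently large $p=d$.*

*Proof.* By Lemma 1, $\chi<1$. As $p=d\to\infty$, five roots tend to those of the Hurwitz polynomial $B\,(s+1)\big(b+(1-\chi)(s^2+as)\big)$. The sum of all six roots tends to $-\infty$, and so does the remaining root. ∎

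**Theorem 5.** *Consider (1) controlled by (2) and (3), with given $a,b>0$.*

1. *If $\mu\ge3/4$ or $b>w_0$, then each strictly attainable pose is locally exponentially stable for some outer tuning, which may depend on the pose.*
2. *If $\mu<3/4$ and $b+a^2/(3-4\mu)\le w_0$, then the upright pose is unstable for every outer tuning.*
3. *As $\mu\uparrow3/4$, the stability limit satisfies $w^\star(a,b,\mu)\sim\dfrac{a^2}{5(3-4\mu)}$.*

*In particular, the conclusion of item 1 holds for all $a,b>0$ if and only if*

$$
\mu\ge\frac34\qquad\text{or}\qquad T_{max}\ge\frac\pi2M_ag .
$$

*Proof.* By Lemma 1, $w>w_0$ for every $\epsilon$, and $w$ can be made arbitrarily close to $w_0$. Item 1 follows from Lemmas 3 and 4, and item 2 from Lemma 2, by Lyapunov's indirect method. Item 3 combines Lemmas 2 and 3. Finally, $w_0\le0$ is equivalent to $T_{max}\ge\pi M_ag/2$. If instead $w_0>0$ and $\mu<3/4$, then item 2 applies to all small $a$ and $b$. ∎

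The mapping $\theta_d$ enters (6) only through $u_0$. Thus, if $T_{max}<M_ag$ and $\mu<3/4$, no other smooth mapping with $\theta_d(0)=0$ and $0<u_0\le T$ removes the lower bound. For weak coupling, the bound also survives any passive linear redesign of the UGV controller.

**Proposition 6.** *Replace the UGV law by $u_{ff}=-M_tZ(s)\,s\hat x$, where $Z$ is any proper rational positive real function. If $\mu\le1/3$ and $w\ge9a^2+2b$, then the upright pose is unstable under (3) for all $p,d>0$.*

*Proof.* Replacing $B$ by $s(s+Z)$ in (6) shows that every zero of

$$
\Phi(s)\triangleq s\phi(s)N(s)-w(s+a)+bd+\frac{bp}{s},\qquad \phi(s)\triangleq1-\frac{\mu s}{s+Z(s)},
$$

in $\operatorname{Re}s>0$ is a closed-loop eigenvalue. A nonzero positive real function satisfies $|\arg Z|\le|\arg s|$ in this half-plane [11]. On the sector $|\arg s|\le75^\circ$, it follows that $|1+Z/s|\ge1/2$ and hence $|\phi-1|\le2/3$.

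On the ray $\arg s=75^\circ$, with $\rho=|s|$, we obtain

$$
\frac{\operatorname{Im}\Phi}{\rho}\le-0.04\rho^2+\tfrac76a\rho+\tfrac53b-0.96w\le8.51a^2+\tfrac53b-0.96w<0 .
$$

Within the sector, $\Phi\sim\Delta s^3$ at infinity and $\Phi\sim bp/s$ at zero. Follow the upper half of the sector's boundary, truncated by a large and a small arc. In the limit, $\arg\Phi$ goes from $0$ to $225^\circ$ on the large arc. It stays in $(180^\circ,360^\circ)$ along the ray and arrives at $285^\circ$. It then reaches $360^\circ$ on the small arc. By symmetry and the argument principle, $\Phi$ has two zeros in the sector. ∎

## 5 Stability Properties of the Feedforward Law

Let $\operatorname{mm}(\xi,y)$ denote the median of $0$, $\xi$ and $y$. This function is Lipschitz, and $\operatorname{mm}(t\xi,ty)=t\operatorname{mm}(\xi,y)$ for every real $t$. Under (4), the torque delivered to the object is

$$
u_n\sin\theta=\operatorname{mm}(f_t,T\sin\theta). \tag{9}
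$$

Both arguments vanish at the upright pose, so the closed loop cannot be linearized there. We choose

$$
k_{v,\alpha}=Jd,\qquad k_{p,\alpha}=J\lambda(d-\lambda),\qquad k_{p,x}=k_{v,x}=k,\qquad d>\lambda . \tag{10}
$$

With the UGV held fixed, the first-order approximation at the upright pose is

$$
\begin{aligned}
\ddot\psi&=\lambda^2\psi+J^{-1}\operatorname{mm}\big(\hat f,T(\hat\beta-\psi)\big),\\
\ddot{\hat\beta}+a\dot{\hat\beta}+b\hat\beta&=b(\psi+\hat f/u_0),\qquad \hat f=-Jd(\dot\psi+\lambda\psi).
\end{aligned}\tag{11}
$$

**Lemma 7.** *For any $a,b,\epsilon,T>0$, system (11) is globally exponentially stable for all sufficiently large $d$.*

*Proof.* The requested force is proportional to the unstable mode, which never changes sign under (9). Unless this mode decays, it eventually turns the UAV to the correct side. For large $d$, the thrust then removes almost all of the mode at once. Appendix C gives the complete argument. ∎

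**Theorem 8.** *Consider (1) controlled by (2) and (4), with any $\mu\in(0,1)$ and any $T_{max},a,b,\epsilon>0$. For every sufficiently large $d$, there is a $k^\star$ such that, for all $k>k^\star$, the gains (10) make every strictly attainable pose locally exponentially stable.*

*Proof.* First let $\alpha_d\ne\pi/2$. By Lemma 1, the saturation in (4) is inactive near the equilibrium, so $u_n\sin\theta=f_t$. The linearization is block triangular. One block is a mechanical system with positive definite inertia, damping and stiffness matrices, and the other has characteristic polynomial $N$. Both are Hurwitz for all positive gains.

For $\alpha_d=\pi/2$, Appendix D shows that the conclusion of Lemma 7 persists locally when the UGV motion and the higher-order terms are restored. ∎

For large $k$, the gains (10) also satisfy the ordering assumed in [1]. The next result shows that some condition on the gains remains necessary.

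**Proposition 9.** *Let $T_{max}<M_ag$, and fix $a>0$ and the outer tuning. For all sufficiently small $b>0$, the upright pose is unstable under (4).*

*Proof.* Consider the smooth system obtained by replacing (9) with $T\sin\theta$, and let $w_T\triangleq(mg-T)/J>0$. At $b=0$, its eigenvalues are $0$, $-a$ and the roots of $(s^2-w_T)B-\mu s^4$. The first column of the Routh array of this quartic is

$$
\Delta,\quad c,\quad \kappa-\mu w_T,\quad \frac{c\mu w_T^2}{\kappa-\mu w_T},\quad -\kappa w_T .
$$

Hence exactly one root has positive real part. The same holds when $\kappa=\mu w_T$, by continuity and because the quartic is negative at zero.

For small $b$, there is therefore a simple eigenvalue $s_0>0$ that exceeds the real parts of all the others. Normalize its eigenvector by $\psi=-1$. Then $\theta=1+O(b)$ and $\hat f=mg+k_{p,\alpha}+k_{v,\alpha}s_0$, so $0<T\theta<\hat f$ for small $b$.

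The strong unstable manifold contains a nonconstant solution that tends to the equilibrium along this eigenvector as $t\to-\infty$. Near the equilibrium, it satisfies $0<T\sin\theta<f_t$. By (9), it also solves the original closed loop there, which proves instability. ∎

## 6 Numerical Examples

Consider the masses and inertias of [1], with its reduced thrust $T_{max}=0.85$ N and no friction. They give $\mu\approx0.0084$ and $w_0\approx0.338\ \mathrm{s}^{-2}$. Let the attitude loop have natural frequency $\omega$ and damping ratio $0.7$, so that $b=\omega^2$ and $a=1.4\omega$.

- **Nominal law.** By Theorem 5, the upright pose is unstable for every outer tuning if $\omega\le0.45$ rad/s. It can be stabilized if $\omega\ge0.59$ rad/s.
- **Feedforward law.** By Theorem 8, it can be stabilized for every $\omega>0$.

For strong coupling, take $\mu=0.9$, $w=1$, $a=0.1$ and $b=0.01$. The gains $(c,\kappa,d,p)=(1,\,6.5,\,5010,\,100)$ give

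$$
P=0.1s^6+1.01s^5+5.601s^4+49.66s^3+44.565s^2+326s+6.5 .
$$

The first Routh column is approximately $(0.1,\ 1.01,\ 0.684,\ 31.5,\ 5.42,\ 279,\ 6.5)$, so $P$ is Hurwitz. For the same $w$, $a$ and $b$, Lemma 2 excludes all gains when $\mu\le0.74$.

## 7 Conclusions

This paper determines when the fast attitude loop assumed in [1] is needed for local stability. With the nominal law, a lower bound on the attitude gains is unavoidable exactly when $\mu<3/4$ and $T_{max}<\pi M_ag/2$. With the feedforward law, it can always be avoided by retuning. The constructions rely on large outer gains and on the ideal thrust actuator of the model. We have not estimated their basins of attraction. Nor have we decided whether, for $\mu\ge3/4$, a single tuning of the nominal law can serve all poses with a slow attitude loop.

## Appendix A. Proof of Lemma 2

Auxiliary symbols are local to each appendix, except for $\delta\triangleq3-4\mu=4\Delta-1$.

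For a real polynomial, write $P(i\omega)=P_e(z)+i\omega P_o(z)$ with $z=\omega^2$. The Hermite–Biehler theorem [12] states that a polynomial with positive coefficients is Hurwitz if and only if the roots of $P_e$ and $P_o$ are positive, simple and strictly interlacing, the smallest being a root of $P_e$.

**Interlacing.** Let $\sum_{j=0}^6a_js^j$ be Hurwitz with $a_6>0$, and let $z_1<z_2$ be the roots of $P_o$. Then

$$
P_e(z_1)\le0\le P_e(z_2),\qquad a_2\ge a_6z_1z_2+a_0\Big(\frac1{z_1}+\frac1{z_2}\Big). \tag{A.1}
$$

The first two inequalities follow from interlacing. For the last one, consider $R\triangleq P_e+(a_6/a_5)zP_o$. It has degree at most two, constant term $a_0$ and linear coefficient $-(a_2-a_6z_1z_2)$. The claim follows by expanding $R(z_1)/z_1^2<R(z_2)/z_2^2$ and dividing by $1/z_1-1/z_2$.

Now let $P$ be as in the lemma. Apply (A.1) to $P(s+\eta)$ and let $\eta\downarrow0$. Since $a_5=A>0$, the roots converge to real roots $0\le z_1\le z_2$ of $P_o$. Since $P_e(0)=\kappa K>0$, we have $z_1>0$. Thus (A.1) holds for $P$.

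**Three inequalities.** If $v\le0$, then (8) is immediate, so assume $v>0$. With $H(z)\triangleq z^2+vz+K$, equation (6) gives

$$
\begin{aligned}
P_e&=(\kappa-z)H-cz(D-az)-\mu z^2(b-z),\\
P_o&=(\kappa-z)(D-az)+cH-\mu az^2=A(z-z_1)(z-z_2).
\end{aligned}
$$

Set $r\triangleq\kappa/z_1$ and $q\triangleq\kappa/z_2$, so that $r\ge q>0$.

Evaluating $P_o(0)$ gives $\kappa D+cK=A\kappa^2/(rq)$. Use this to eliminate $D$ from the last inequality of (A.1), and multiply by $rq/\kappa$. Dropping the positive term $rqc^2K/\kappa^2$ from the right side gives

$$
cA\ge\Delta\kappa+rqv+\frac K\kappa\,rq(r+q-1). \tag{A.2}
$$

Evaluating $P_o(\kappa)$ in both forms, and using $K>0$ and $A-c+\mu a=a$, gives

$$
a\ge\frac{cv}{\kappa}+A\,\frac{r+q-1}{rq}. \tag{A.3}
$$

Finally, we have the identity

$$
(\kappa-z)P_e+czP_o=\big((\kappa-z)^2+c^2z\big)H-\mu z^2\big((z-\kappa)(z-b)+acz\big).
$$

If $q<1$, its left side is nonpositive at $z=z_2$. Put $y\triangleq1-q$ and divide by $z_2^3$. Since $b>0$, we obtain

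$$
\mu(yz_2+ac)\ge\Big(y^2+\frac{c^2}{z_2}\Big)\Big(z_2+v+\frac K{z_2}\Big)\qquad\text{if }q<1. \tag{A.4}
$$

**Case $q<1$.** Add (A.2) and (A.4), using $cA=c^2+\Delta ac$ and $\kappa=qz_2$. The terms $c^2$ cancel. The coefficient of $K/z_2$ is at least $r^2-ry+y^2>0$, and the coefficient of $z_2$ is

$$
\Delta q+y^2-\mu y=\Delta-qy=\delta/4+(q-\tfrac12)^2 .
$$

Since $rq+y^2\ge q^2+y^2\ge1/2$, it follows that

$$
ac\ge\Big(\frac\delta4+\big(q-\tfrac12\big)^2\Big)z_2+v\Big(\frac12+\frac{c^2}{z_2}\Big). \tag{A.5}
$$

Hence $ac>\delta z_2/4+vc^2/z_2\ge c\sqrt{\delta v}$, which is (8).

**Case $q\ge1$.** Let $u\triangleq(rq)^{-1/2}\le1$ and $h\triangleq Au/a$. From (A.2) and $c<A$, we get $v<a^2h^2$ and $\Delta\kappa<cA$. If $h\le1/2$, then $v<a^2/4$.

If $h>1/2$, then (A.3) and $r+q\ge2/u$ give

$$
cv/\kappa\le a(1-2h+uh)\le au(1-h).
$$

Thus $h<1$ and $v<a^2h(1-h)/\Delta$. In either event, $v<a^2/(4\Delta)<a^2/\delta$. This proves (8).

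**Asymptotics.** Fix $a$ and $b$. It suffices to consider a sequence of Hurwitz polynomials (7) with $\delta\to0$ and $\delta v\ge a^2/6$. Then $v\to\infty$, so eventually $q<1$, and (A.5) gives $c\to\infty$. By (A.4),

$$
c^2-\mu ac\le y(\mu-y)z_2\le z_2/4,
$$

so eventually $z_2\ge c^2$. Now (A.5) gives $(q-\frac12)^2\le a/c\to0$. Therefore $y(\mu-y)\to1/8$, and $t\triangleq c^2/z_2\le1/8+o(1)$. Applying (A.5) once more,

$$
ac\ge\frac{\delta c^2}{4t}+v\big(\tfrac12+t\big)\ge c\sqrt{\frac{\delta v(\frac12+t)}{t}} .
$$

Hence $\delta v\le a^2t/(\frac12+t)\le a^2/5+o(1)$. ∎

## Appendix B. Proof of Lemma 3

**Case $w<b$.** Choose $D$ with $\max\{0,-aw\}<D<a(b-w)$, so that $d=(D+aw)/b>0$. By the Routh criterion, $G$ is Hurwitz for small $K>0$. Let $\kappa=c\to\infty$. Five roots of $P$ tend to those of $(s+1)G$. The sixth tends to $-\infty$, because the sum of the roots is $-A/\Delta$.

**Reduction for $w\ge b$.** Write $P=sQ+KB$, where $Q=\Delta s^5+As^4+\sum_{j=0}^3Q_js^j$ and

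$$
Q_3=\kappa+ac-v-\mu b,\quad Q_2=a\kappa-vc+D,\quad Q_1=cD-v\kappa,\quad Q_0=\kappa D .
$$

It is enough to make $Q$ Hurwitz with $c,\kappa,D>0$. Indeed, $d=(D+aw)/b$ is then positive, and a small $K>0$ moves the root at zero to $-K/D+O(K^2)$.

Rescale $s$ by $c$. This sets $c=1$ and replaces $(a,b,v,\kappa,D)$ by $(a/c,\,b/c^2,\,v/c^2,\,\kappa/c^2,\,D/c^3)$. Up to and including (B.2), the symbols denote these scaled values. The even and odd parts of $Q$ are

$$
Q_e=Az^2-Q_2z+Q_0,\qquad Q_o=\frac\Delta AQ_e-h_1z+h_0,
$$

where $h_1\triangleq Q_3-\Delta Q_2/A$ and $h_0\triangleq Q_1-\Delta Q_0/A$. We impose

$$
h_1=\eta,\qquad h_0=\eta\,\frac{Q_2}{2A}. \tag{B.1}
$$

Suppose that $\eta$, $Q_0$, $Q_2$ and $\mathcal D\triangleq Q_2^2-4AQ_0$ are positive. Then $Q_e$ has two positive roots $e_1<e_2$ with midpoint $Q_2/(2A)$, and so $Q_o(e_1)>0>Q_o(e_2)$. Thus $Q_o$ has one root in $(e_1,e_2)$ and one beyond $e_2$. All coefficients of $Q$ are then positive, and $Q$ is Hurwitz by the Hermite–Biehler theorem.

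At $a=b=v=\eta=0$, equations (B.1) are solved by $\kappa=1/\Delta$ and $D=1/\Delta^2$. Their Jacobian with respect to $(\kappa,D)$ is

$$
\begin{bmatrix}1&-\Delta\\-1/\Delta&0\end{bmatrix},
$$

which is invertible. The implicit function theorem gives a smooth solution $(\kappa,D)$ for nearby $(\Delta,a,b,v,\eta)$, with $\kappa,D,Q_0,Q_2>0$. It remains to obtain $\mathcal D>0$ at $\eta=0$, since this persists for small $\eta>0$.

**Case $\mu>3/4$.** At the base point, $\mathcal D=(1-4\Delta)/\Delta^4>0$. A large unscaled $c$ makes the scaled $a,b,v$ as small as needed.

**Case $\mu$ equal or close to $3/4$.** Set $\eta=0$. To first order in $(\delta,a,b,v)$, we have $A=1+a/4$ and $\Delta/A=(1+\delta-a/4)/4$. To the same order, (B.1) yields

$$
\begin{aligned}
\kappa&=4+a-v-4\delta,\\
D&=16+8a-7v-3b-32\delta,\\
Q_2&=16+12a-8v-3b-32\delta .
\end{aligned}
$$

Consequently,

$$
\mathcal D=16\,(8a-5v-3b-16\delta)+O(\delta^2+a^2+b^2+v^2). \tag{B.2}
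$$

Return to unscaled parameters. If $\delta=0$, then $\mathcal D=128a/c+O(c^{-2})$, which is positive for large $c$. This settles $\mu=3/4$.

If $\delta>0$, fix $\tau\in(0,1)$ and take $c=a/(4\delta)$ and $v=\tau a^2/(5\delta)$. Then $\mathcal D=256(1-\tau)\delta+O(\delta^2)$, which is positive for small $\delta$. Hence $\liminf\delta w^\star\ge\tau a^2/5$, and letting $\tau\uparrow1$ concludes the proof. ∎

## Appendix C. Proof of Lemma 7

Define $e\triangleq u_0/(Jd)$, $\xi\triangleq-(\dot\psi+\lambda\psi)$ and $y\triangleq e\hat\beta$. In the state $X\triangleq(\psi,\xi,y,\dot y)$, system (11) reads

$$
\begin{aligned}
\dot\psi&=-\lambda\psi-\xi,\\
\dot\xi&=\lambda\xi-d\operatorname{mm}\big(\xi,(T/u_0)(y-e\psi)\big),\\
\ddot y+a\dot y+by&=b(\xi+e\psi).
\end{aligned}
$$

This system is globally Lipschitz and homogeneous of degree one. It therefore suffices to find $t^\star$ such that, for all large $d$, $\|X(0)\|=1$ implies $\|X(t^\star)\|\le1/2$.

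The set $\{\xi=0\}$ is invariant and the vector field is odd, so we may assume $\xi\ge0$. Then $e^{-\lambda t}\xi(t)$ is nonincreasing, with values in $[0,1]$.

**Limit trajectories.** Take any $d_j\to\infty$ and corresponding solutions $X_j$ with $\|X_j(0)\|=1$ and $\xi_j\ge0$. By Helly's selection theorem, there is a subsequence along which $X_j(0)$ converges and $\xi_j\to\xi$ pointwise on $[0,\infty)$, with $e^{-\lambda t}\xi(t)$ nonincreasing. By variation of constants and dominated convergence, $(\psi_j,y_j,\dot y_j)$ converges locally uniformly to a solution of

$$
\dot\psi=-\lambda\psi-\xi,\qquad \ddot y+a\dot y+by=b\xi . \tag{C.1}
$$

We claim that, for $t>0$,

$$
\xi(t)>0\quad\Longrightarrow\quad y\le0\ \text{ on }[0,t]. \tag{C.2}
$$

Suppose that $\xi(t)>0$. By monotonicity, $\xi_j$ is bounded below on $[0,t]$ by a positive constant for all large $j$. If $y$ were positive somewhere in $[0,t]$, then $y_j-e_j\psi_j$ would also be bounded below by a positive constant on a fixed subinterval. There we would have $\dot\xi_j\to-\infty$ uniformly, contradicting $0\le\xi_j\le e^{\lambda t}$.

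**Uniform decay.** We use a test function argument in the style of [13]. Choose $\nu>0$ with $a-2\nu>0$ and $\nu^2-a\nu+b>0$. Let $t\ge1$ satisfy $\xi(t)>0$, and set $\varphi(\tau)\triangleq e^{\nu\tau}(t-\tau)^2$. Then $\varphi(t)=\dot\varphi(t)=0$, and on $[0,t]$,

$$
\ddot\varphi-a\dot\varphi+b\varphi=e^{\nu\tau}\big[2+2(a-2\nu)(t-\tau)+(\nu^2-a\nu+b)(t-\tau)^2\big]>0 .
$$

Multiply the second equation of (C.1) by $\varphi$ and integrate by parts. By (C.2),

$$
b\int_0^t\varphi\,\xi\,d\tau\le-\varphi(0)\dot y(0)+\big(\dot\varphi(0)-a\varphi(0)\big)y(0)\le(3+a+\nu)t^2 .
$$

Since $\xi(\tau)\ge e^{-\lambda}\xi(t)$ on $[t-1,t]$, the left side is at least $\frac b3e^{\nu(t-1)-\lambda}\xi(t)$. Together with $\xi\le e^{\lambda}$ on $[0,1]$, this gives

$$
0\le\xi(t)\le C(1+t)^2e^{-\nu t}\qquad(t\ge0),
$$

where $C$ depends only on $a,b,\lambda,\nu$.

The linear systems (C.1) are exponentially stable. Hence there is a $t^\star$, independent of the sequence, such that every limit trajectory satisfies $\|X(t^\star)\|\le1/4$. If $\|X_j(t^\star)\|>1/2$ held along some sequence $d_j\to\infty$, passing to a limit trajectory would give a contradiction. ∎

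## Appendix D. Proof of Theorem 8 at the Upright Pose

Fix $d>\lambda$ large enough for Lemma 7 to apply. Including the UGV, the first-order approximation consists of the second line of (11) and

$$
\begin{aligned}
M_t\ddot x-m\ddot\psi&=-k(\hat x+\dot x),\\
J\ddot\psi-m\ddot x&=mg\psi+\operatorname{mm}\big(\hat f,T(\hat\beta-\psi)\big).
\end{aligned}
$$

Define $r\triangleq\dot\psi-(m/J)\dot x$, $\ell\triangleq\hat x+\dot x$, $Y\triangleq(\psi,r,\hat\beta,\dot{\hat\beta})$ and $W\triangleq(Y,\hat x,\ell)$. Since $M_t\Delta\ddot x=-k\ell+m\dot r$, the system takes the form

$$
\dot Y=F(Y,\ell-\hat x),\qquad \dot{\hat x}=\ell-\hat x,\qquad \dot\ell=-\frac{k}{M_t\Delta}\ell+F_1(W). \tag{D.1}
$$

The maps $F$ and $F_1$ are globally Lipschitz, homogeneous of degree one and independent of $k$. Moreover, $\dot Y=F(Y,0)$ is system (11).

**Reduced system.** Set $\ell=0$ in the first two equations of (D.1). Then $\hat x$ decays exponentially. By Lemma 7 and Gronwall's inequality, there are $t_0,C>0$ such that

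$$
\|Y(t+t_0)\|\le\tfrac12\|Y(t)\|+C|\hat x(t)| .
$$

The reduced system is thus globally exponentially stable. Choose $t_1>0$ such that its flow over time $t_1$ multiplies the norm of $(Y,\hat x)$ by at most $1/8$.

**Large $k$.** Let $\|W(0)\|=1$ in (D.1). The term containing $k$ can only decrease $\|W\|^2$, so $W$ is bounded on $[0,t_1]$ independently of $k$. The last equation then gives

$$
|\ell(t)|\le e^{-kt/(M_t\Delta)}+C'/k\qquad(0\le t\le t_1),
$$

with $C'$ independent of $k$ and $W(0)$. Thus $\ell(t_1)$ and $\int_0^{t_1}|\ell|\,dt$ tend to zero as $k\to\infty$, uniformly in $W(0)$. By Gronwall's inequality, $(Y,\hat x)$ converges uniformly to the reduced solution with the same initial value. Using homogeneity, for every sufficiently large $k$, all solutions of (D.1) satisfy $\|W(t_1)\|\le\|W(0)\|/4$.

**Nonlinear system.** Fix such a $k$. By (9), the exact closed-loop vector field is locally Lipschitz and differs from (D.1) by $O(\|W\|^2)$. For small initial states, Gronwall's inequality shows that the two solutions differ by $O(\|W(0)\|^2)$ on $[0,t_1]$. The exact solution therefore remains $O(\|W(0)\|)$ on this interval and satisfies $\|W(t_1)\|\le\|W(0)\|/2$. Iterating this estimate proves local exponential stability. ∎
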